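# Sharp step size thresholds for strong convergence of a resolvent–subgradient algorithm with symmetric data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Dong and Huang solve a split variational inclusion together with an equilibrium problem by alternating a resolvent step and a subgradient step with diminishing parameter $\beta_n$. We ask how small $\beta_n$ must be to force strong convergence when the data are symmetric: the constraint set is symmetric, there is one odd maximal monotone operator in each space, and the bifunction comes from an even convex function $g$ that is bounded on bounded sets. The self-adaptive step is capped, which changes nothing when the second operator is zero. Let $\{b_n\}$ be positive and nonincreasing. When the operators are subdifferentials, the bound $\beta_n\le b_n$ guarantees strong convergence if and only if $\sup_n nb_n<\infty$. For general odd operators and $g$ Fréchet differentiable at the origin, it does so if and only if $\sup_n\sum_{k=n}^{n^2}b_k<\infty$. Both conditions are already necessary for linear operators and quadratic $g$. Regular steps of order $n^{-\alpha}$, $1/2<\alpha\le1$, give strong convergence in both cases.

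**Keywords:** split variational inclusion; equilibrium problem; odd monotone operator; diminishing step size; strong convergence

**Mathematics Subject Classification:** 47H05, 47J25, 90C33

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, $C\subseteq H_1$ a nonempty closed convex set, and $A:H_1\to H_2$ a bounded linear operator. Let $B$ and $D$ be maximal monotone operators on $H_1$ and $H_2$, and let $f$ be a bifunction. We consider the problem of finding $u\in C$ such that
$$0\in B(u),\qquad 0\in D(Au),\qquad f(u,v)\ge0\quad\forall v\in C. \tag{1.1}$$
Its solution set is denoted by $\Gamma$.

The two inclusions form the split problem of Moudafi [2], for which Chuasuk et al. [4] gave a self-adaptive inertial method. The inequality is an equilibrium problem, for which Santos and Scheimberg [3] gave a projected subgradient method with square summable parameters $\beta_n$. In 2025, Zhao, Dong and Huang [1] combined the two methods and asserted strong convergence, although their iteration has no anchoring term. Their passage from (3.30) to (3.31) needs the inner product of a weakly null sequence with a bounded sequence to vanish in the limit, which need not happen. Indeed, unanchored proximal and projection methods can fail to converge strongly, as Güler [5] and Hundal [6] showed.

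Symmetry is the classical remedy. In 1975, Bruck [7] proved strong convergence of the gradient flow of an even convex function. In 1978, Brézis and Lions [8] treated the proximal point method, and Baillon, Bruck and Reich [9] treated asymptotically regular odd nonexpansive mappings. These results, surveyed in [10], concern a single operator.

With several operators, symmetry alone is not enough. Paszkiewicz [11], Kopecká and Müller [12], and Kopecká and Paszkiewicz [13] constructed divergent products of orthogonal projections. Convergence is restored by special structure, such as a greedy order of projections (Jones [14], Borodin and Kopecká [15]) or a decreasing sequence of positive contractions (Ando, Miyamoto and Ozawa [16]).

The algorithm of [1] lies between these situations. One operator acts at full strength in every iteration, while the other acts with a vanishing and possibly irregular weight. This suggests the following question.

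*How small must $\beta_n$ be for symmetry to force strong convergence?*

We study it for odd $B,D$, symmetric $C$, and $f(u,v)=g(v)-g(u)$ with $g$ even, convex and bounded on bounded sets. We cap the self-adaptive step, which has no effect when $D=0$. For a positive nonincreasing sequence $\{b_n\}$, we prove the following.

1. If $B$ and $D$ are subdifferentials, then $\beta_n\le b_n$ guarantees strong convergence exactly when $nb_n$ is bounded (Theorem 3.2).
2. If $B$ and $D$ are arbitrary odd maximal monotone operators and $g$ is Fréchet differentiable at $0$, then it does so exactly when $\sum_{k=n}^{n^2}b_k$ is bounded (Theorem 3.3). The critical size thus drops from $1/n$ to $1/(n\log n)$.
3. Sufficiently regular steps give strong convergence even above these thresholds (Theorem 3.1).

The convergence proofs build on the symmetry inequalities of [7, 9] and on the selection of good indices in [14]. One counterexample uses a finite-dimensional block and the alternating gluing of [13]. The other uses the parallel transport of the Foucault pendulum.

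## 2. Preliminaries

An operator $B$ is *odd* if $B(-x)=-B(x)$. If $B$ is also maximal monotone, then $0\in B(0)$, and both $J_r^B=(I+rB)^{-1}$ and $I-J_r^B$ are odd and firmly nonexpansive. If $B$ is the subdifferential of a proper lower semicontinuous convex function, then $I-J_r^B$ is the gradient of a convex function. See [17] for these facts.

Fix $r>0$. For odd maximal monotone $B,D$, put
$$M=(I-J_r^B)+A^*(I-J_r^D)A,\qquad q(x)=\|(I-J_r^B)x\|^2+\|(I-J_r^D)Ax\|^2 .$$
Then $M$ is odd, monotone and Lipschitz, and
$$\langle Mx,x\rangle\ge q(x)\ge \frac{\|Mx\|^2}{1+\|A\|^2}. \tag{2.1}$$
Monotonicity at the pairs $(x,y)$ and $(x,-y)$ gives
$$|\langle Mx,y\rangle+\langle My,x\rangle|\le\langle Mx,x\rangle+\langle My,y\rangle . \tag{2.2}$$

**Lemma 2.1** [18]. Suppose nonnegative sequences satisfy $p_{n+1}\le(1+\varepsilon_n)p_n-q_n+c_n$, where $\sum\varepsilon_n<\infty$ and $\sum c_n<\infty$. Then $\{p_n\}$ converges and $\sum q_n<\infty$.

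**Lemma 2.2** (Abel–Dini). If $t_n>0$ and $\sum t_n=\infty$, then $\sum t_n/(t_1+\dots+t_n)=\infty$. Hence, if $y_n\ge0$ and $\sum t_ny_n<\infty$, then $\liminf_n\,(t_1+\dots+t_n)y_n=0$.

**Lemma 2.3** [13, Lemma 2.1]. Let $e,e'$ be orthonormal vectors in an infinite-dimensional Hilbert space, and let $\varepsilon>0$. There are finite-dimensional subspaces $E_1\subset\dots\subset E_m$ and a finite product $\Psi$ of the orthogonal projections onto $\operatorname{span}\{e,e'\},E_1,\dots,E_m$ such that $\|\Psi e-e'\|<\varepsilon$.

## 3. Main results

We make the following assumptions.

**(A1)** $C=-C$ is nonempty, closed and convex, and $A$ is bounded and linear.

**(A2)** $B$ and $D$ are odd and maximal monotone.

**(A3)** $f(u,v)=g(v)-g(u)$, where $g:H_1\to\mathbb R$ is even, convex and bounded on bounded sets, and $g(0)=0$.

**(A4)** For some $a<1$, $\delta>0$ and $\rho>0$, we have $0\le a_n\le a$, $\delta\le\delta_n\le4-\delta$ and $\rho_n\ge\rho$. Moreover $\beta_n>0$, the sequence $\lambda_n\ge0$ is bounded, and
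$$\sum\frac{\beta_n}{\rho_n}=\infty,\qquad\sum\beta_n^2<\infty,\qquad\sum\frac{\beta_n\lambda_n}{\rho_n}<\infty .$$

Thus $g$ is nonnegative and Lipschitz on bounded sets, and $\Gamma=\{u\in C:q(u)=g(u)=0\}$.

**Algorithm 3.1.** Fix $\bar\xi\ge2$ and $u_0,u_1\in C$. For $n\ge1$, proceed as follows.

**Step 1.** Put $x_n=u_n+\alpha_n(u_n-u_{n-1})$, with $\alpha_n\ge0$ chosen so that $\sum\|x_n-u_n\|<\infty$.

**Step 2.** Put $v_n=P_C(x_n-\xi_nMx_n)$, where
$$\xi_n=\min\Big\{\bar\xi,\ \frac{\delta_n\,q(x_n)}{2\|Mx_n\|^2}\Big\},$$
and $\xi_n=\bar\xi$ if $Mx_n=0$.

**Step 3.** Take a $\lambda_n$-subgradient $\eta_n$ of $g$ at $v_n$. Put $\tau_n=\beta_n/\max\{\rho_n,\|\eta_n\|\}$ and $w_n=P_C(v_n-\tau_n\eta_n)$.

**Step 4.** Put $u_{n+1}=a_nu_n+(1-a_n)w_n$.

This is Algorithm 3.3 of [1], with the cap $\bar\xi$ and without the stopping test, which does not involve $f$. If $D=0$, the fraction in Step 2 equals $\delta_n/2<2$, so the cap is inactive.

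Below, $K$ denotes positive constants that may change from line to line. We write
$$d_n=u_n-u_{n+1},\qquad h_n=(1-a_n)\xi_n,\qquad \sigma_n=\tau_1+\dots+\tau_n,$$
$$\kappa_n=\langle\eta_n,v_n\rangle+\lambda_n,\qquad E(n,l)=\tau_n\min\{g(u_l),\|\eta_n\|\}.$$
The subgradient inequality at $0$ and at $\pm y$ gives
$$0\le g(v_n)\le\kappa_n,\qquad|\langle\eta_n,y\rangle|\le g(y)+\kappa_n\quad\forall y\in H_1. \tag{3.1}$$

**Lemma 3.1.** Under (A1)–(A4), the following hold.

(a) $\{\|u_n\|\}$ converges, $\{\eta_n\}$ is bounded, $0<\inf h_n\le\sup h_n\le\bar\xi$, and $\beta_n/(K\rho_n)\le\tau_n\le\beta_n/\rho_n$.

(b) $\sum\big(\|d_n\|^2+\langle Mu_n,u_n\rangle+\tau_n\kappa_n+\tau_ng(u_n)\big)<\infty$.

(c) There is a summable sequence $c_n\ge0$ such that
$$|\langle d_n-h_nMu_n,u_l\rangle|\le KE(n,l)+c_n\qquad\forall n,l\ge1 .$$

(d) If $\{u_n\}$ converges strongly, its limit lies in $\Gamma$.

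*Proof.* By (2.1), $\inf\xi_n>0$ and $\xi_n\|Mx_n\|^2\le\frac{\delta_n}2\langle Mx_n,x_n\rangle$. The vectors
$$\nu_n=x_n-\xi_nMx_n-v_n,\qquad\nu_n'=v_n-\tau_n\eta_n-w_n$$
are normal to $C$ at $v_n$ and $w_n$. Since $C=-C$,
$$|\langle\nu_n,y\rangle|\le\langle\nu_n,v_n\rangle,\qquad|\langle\nu_n',y\rangle|\le\langle\nu_n',w_n\rangle\qquad\forall y\in C. \tag{3.2}$$
Put $N_n=2\langle\nu_n,v_n\rangle+\|\nu_n\|^2+2\langle\nu_n',w_n\rangle+\|\nu_n'\|^2\ge0$. Expanding squares and using $\tau_n\|\eta_n\|\le\beta_n$, we obtain
$$\|w_n\|^2\le\|x_n\|^2-\tfrac\delta2\xi_n\langle Mx_n,x_n\rangle-2\tau_n\kappa_n-N_n+2\tau_n\lambda_n+\beta_n^2 .$$
With $\varepsilon_n=\|x_n-u_n\|$, we also have
$$\|x_n\|^2\le(1+\varepsilon_n)\|u_n\|^2+\varepsilon_n+\varepsilon_n^2,\qquad\|u_{n+1}\|^2\le a_n\|u_n\|^2+(1-a_n)\|w_n\|^2 .$$
By Lemma 2.1, $\{\|u_n\|\}$ converges and $\sum(\langle Mx_n,x_n\rangle+\tau_n\kappa_n+N_n)<\infty$. Since $\{v_n\}$ and $\{\lambda_n\}$ are bounded, so is $\{\eta_n\}$. This proves (a).

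By (2.1), $\|Mx_n\|$ is square summable, and hence so are $\|v_n-u_n\|$ and $\|d_n\|$. Part (b) now follows from
$$\langle Mu_n,u_n\rangle\le\langle Mx_n,x_n\rangle+K\varepsilon_n,\qquad\tau_ng(u_n)\le\tau_n\kappa_n+K\beta_n\|v_n-u_n\| .$$

For (c), note that $u_l\in C$, and apply (3.1) and (3.2) to
$$d_n-h_nMu_n=(1-a_n)\big[\tau_n\eta_n+\nu_n+\nu_n'+(u_n-x_n)+\xi_n(Mx_n-Mu_n)\big].$$

Finally, (b), (2.1) and $\sum\tau_n=\infty$ give $q(u_n)\to0$ and $\liminf g(u_n)=0$. This proves (d). ∎

**Lemma 3.2.** Assume (A1)–(A4), and let $B,D$ be subdifferentials. If $\sup_n n\tau_n/\sigma_n<\infty$, then $\{u_n\}$ converges strongly.

*Proof.* We have $M=\nabla\Phi$ for an even convex function $\Phi$ with $\Phi(0)=0$. As in (3.1),
$$0\le\Phi(u)\le\langle Mu,u\rangle,\qquad|\langle Mu,y\rangle|\le\Phi(y)+\langle Mu,u\rangle .$$
For $m<n$, Lemma 3.1(c) therefore gives
$$|\langle u_m-u_n,u_n\rangle|\le K\big(n\Phi(u_n)+\sigma_ng(u_n)\big)+\sum_{k\ge m}\big(\bar\xi\langle Mu_k,u_k\rangle+c_k\big).$$
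By hypothesis and Lemma 3.1(b), $\sum\tau_n\big(n\Phi(u_n)/\sigma_n+g(u_n)\big)<\infty$. By Lemma 2.2, $n\Phi(u_n)+\sigma_ng(u_n)\to0$ along a subsequence $\{n_j\}$. Since
$$\|u_m-u_n\|^2=\|u_m\|^2-\|u_n\|^2-2\langle u_m-u_n,u_n\rangle,$$
we get $\lim_m\limsup_j\|u_m-u_{n_j}\|=0$. Thus $\{u_n\}$ is a Cauchy sequence. ∎

For a general odd operator we rely on (2.2), and compare the trajectory with its translates in time. Put $s_1=0$ and $s_{n+1}=s_n+h_n$, and write $[s]=n$ when $s_n\le s<s_{n+1}$. Then $s/\bar\xi\le[s]\le1+Ks$. Define
$$\mathcal I(p)=\int_0^{2p^2}\big(E([s],[s+p])+E([s+p],[s])\big)\,ds .$$

**Lemma 3.3.** Assume (A1)–(A4). If $\liminf_{p\to\infty}\mathcal I(p)=0$, then $\{u_n\}$ converges strongly.

*Proof.* Let $u(s)$ be the piecewise linear function with $u(s_n)=u_n$, and let $\ell=\lim\|u_n\|$. Then
$$\|u(s)\|\to\ell,\qquad\int_0^\infty\|u'(s)\|^2ds=\sum\frac{\|d_n\|^2}{h_n}<\infty .$$
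By the Cauchy–Schwarz inequality,
$$\int_{p^2}^{2p^2}\|u(s+p)-u(s)\|^2ds\le p^2\int_{p^2}^\infty\|u'(s)\|^2ds .$$
So there are $T_p\in[p^2,2p^2]$ with $\|u(T_p+p)-u(T_p)\|\to0$ as $p\to\infty$. Hence the function $F_p(s)=\langle u(s),u(s+p)\rangle$ satisfies $F_p(T_p)\to\ell^2$.

For almost every $s$, with $n=[s]$ and $l=[s+p]$,
$$F_p'(s)=-\frac{\langle d_n,u(s+p)\rangle}{h_n}-\frac{\langle d_l,u(s)\rangle}{h_l}.$$
Here $\|u(s)-u_n\|\le\|d_n\|$ and $\|u(s+p)-u_l\|\le\|d_l\|$. Thus Lemma 3.1(c) and (2.2) give
$$|F_p'(s)|\le K\big(E(n,l)+E(l,n)\big)+c_n'+c_l',$$
where $c_n'=K(c_n+\langle Mu_n,u_n\rangle+\|d_n\|^2)$ is summable.

Choose $p_j\to\infty$ with $\mathcal I(p_j)\to0$. Integrating over $[S,T_{p_j}]$, we obtain
$$\limsup_j\|u(S+p_j)-u(S)\|^2\le\omega(S):=\big|\|u(S)\|^2-\ell^2\big|+4\int_S^\infty c'_{[s]}\,ds .$$
For fixed $S,S'$ we have $\|u(S+p_j)-u(S'+p_j)\|\to0$. Therefore
$$\|u(S)-u(S')\|\le\sqrt{\omega(S)}+\sqrt{\omega(S')}.$$
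Since $\omega(S)\to0$ as $S\to\infty$, the lemma follows. ∎

We first treat regular steps.

**Theorem 3.1.** Assume (A1)–(A4), and suppose that $b_n/K\le\beta_n/\rho_n\le Kb_n$ for a nonincreasing sequence $\{b_n\}$. If $B,D$ are subdifferentials, or if $\inf_nb_{2n}/b_n>0$, then $\{u_n\}$ converges strongly to a point of $\Gamma$.

*Proof.* By Lemma 3.1(a), $\tau_n$ is comparable to $b_n$. Thus $n\tau_n\le K\sigma_n$, and the first case follows from Lemmas 3.2 and 3.1(d).

In the second case, put $\tau(s)=\tau_{[s]}$, $\hat g(s)=g(u_{[s]})$ and $\sigma(s)=\int_0^s\tau$. Then $\int_0^\infty\tau\hat g<\infty$ and $\sigma(s)\to\infty$. Moreover,
$$\tau(s')\le K\tau(s)\quad(s\le s'),\qquad\tau(s)\le K\tau(s')\quad(1\le s\le s'\le4s).$$
Hence, for $p\ge1$,
$$\mathcal I(p)\le\int_0^p\tau(s)\hat g(s+p)\,ds+K\int_{2p}^\infty\tau\hat g+\int_0^\infty\tau(s+p)\hat g(s)\,ds .$$
The second term tends to $0$, and so does the third, by dominated convergence.

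Suppose the first term is at least $c>0$ for all large $p$. Integration over $p\in[P,2P]$ gives $cP\le\sigma(2P)\int_P^{4P}\hat g$. Consequently,
$$\frac{\sigma(2P)-\sigma(P)}{\sigma(2P)}\le\frac{KP\tau(P)}{\sigma(2P)}\le K\int_P^{4P}\tau\hat g .$$
Sum over large $P=2^j$. The right side has a finite sum, while the left side does not, by Lemma 2.2. This contradiction shows that $\liminf\mathcal I(p)=0$. Lemmas 3.3 and 3.1(d) finish the proof. ∎

**Definition 3.1.** A positive nonincreasing sequence $\{b_n\}$ is *safe* for a class of data satisfying (A1)–(A3) if, for all data in the class and all parameters satisfying (A4) and $\beta_n\le b_n$, every sequence generated by Algorithm 3.1 converges strongly to a point of $\Gamma$.

**Theorem 3.2.** A positive nonincreasing sequence $\{b_n\}$ is safe for the data in which $B,D$ are subdifferentials if and only if
$$\sup_n\,nb_n<\infty . \tag{3.3}$$

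*Proof.* Under (3.3), $n\tau_n$ is bounded and $\sigma_n\ge\tau_1>0$, so Lemmas 3.2 and 3.1(d) apply. Necessity is proved in Example 3.1. ∎

**Theorem 3.3.** A positive nonincreasing sequence $\{b_n\}$ is safe for the data in which $g$ is Fréchet differentiable at $0$ if and only if
$$\sup_n\sum_{k=n}^{n^2}b_k<\infty . \tag{3.4}$$

*Proof.* Necessity is proved in Example 3.1 when (3.3) fails, and in Example 3.2 when (3.3) holds. We prove sufficiency in three steps.

**Step 1.** We show that
$$\Delta_j:=\sum_{j^{1/4}\le n\le j^3}\tau_n\|\eta_n\|\to0 .$$
By (3.4), the sums of $\tau_n$ over these ranges are bounded. For $t>0$, (3.1) gives $t\|\eta_n\|\le\sup_{\|y\|\le t}g(y)+\kappa_n$. Since $\sum\tau_n\kappa_n<\infty$,
$$\limsup_j\Delta_j\le Kt^{-1}\sup_{\|y\|\le t}g(y).$$
As $g$ is even, $\nabla g(0)=0$. So the right side tends to $0$ as $t\downarrow0$.

**Step 2.** We estimate $\mathcal I(p)$ at $p=s_j$. For large $j$ and $0\le s\le2p^2$, we have $[s]\le j^3$ and $j\le[s+p]\le j^3$. Thus the second summand in $\mathcal I(p)$ contributes at most $\bar\xi\Delta_j$. The same bound holds for the first summand on the set where $[s]\ge j^{1/4}$.

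If $[s]<j^{1/4}$, then $j\le[s+p]\le j+K_1j^{1/4}$ for a fixed constant $K_1$. Hence
$$g(u_{[s+p]})\le g(u_j)+KW_j,\qquad W_j:=\sum_{j\le k\le j+K_1j^{1/4}}\|d_k\| .$$
It follows that
$$\mathcal I(s_j)\le2\bar\xi\Delta_j+K\sigma_j\big(g(u_j)+W_j\big). \tag{3.5}$$

**Step 3.** Monotonicity of $\{b_n\}$ and (3.4) with $n=\lceil\sqrt j\,\rceil$ give $\tau_j\le K/j$. Therefore
$$\sum_j\tau_jW_j\le K\sum_kk^{-3/4}\|d_k\|<\infty$$
by the Cauchy–Schwarz inequality. Also $\sum\tau_jg(u_j)<\infty$. By Lemma 2.2, the last term of (3.5) has lower limit $0$. Lemmas 3.3 and 3.1(d) complete the proof. ∎

**Corollary 3.1.** Assume (A1)–(A4). Algorithm 3.1 converges strongly to a point of $\Gamma$ in each of the following cases:

(i) $\beta_n=n^{-\alpha}$ with $1/2<\alpha\le1$, and $\{\rho_n\}$ is bounded;

(ii) $\beta_n=O(1/n)$, and $B,D$ are subdifferentials;

(iii) $\beta_n=O(1/(n\log n))$, and $g$ is Fréchet differentiable at $0$.

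It remains to construct the two examples. In both, $C=H_1$, $D=0$, $B$ is bounded, linear and monotone, and $g(u)=\frac12\langle Gu,u\rangle$ with $G$ self-adjoint and $0\le G\le I$. The parameters are
$$r=1,\quad a_n=\tfrac12,\quad\delta_n=2,\quad\rho_n=1,\quad\alpha_n=\lambda_n=0. \tag{3.6}$$
We write $J=(I+B)^{-1}$ and, from now on, $\varepsilon_k=2^{-k}/100$.

**Lemma 3.4.** Let $0\le\beta_n'\le b_n$, $\sum\beta_n'=\infty$ and $\sum(\beta_n')^2\le10^{-3}$. Consider the contractions
$$Z_n=\tfrac12J+\tfrac12(I-\beta_n'G).$$
Suppose there are an orthonormal sequence $\{e_k\}$ and integers $1=n_1<n_2<\cdots$ such that
$$\|Z_{n_{k+1}-1}\cdots Z_{n_k}e_k-e_{k+1}\|\le10\varepsilon_k\qquad\forall k. \tag{3.7}$$
Then there are $\beta_n\in(0,b_n]$ satisfying (A4) for which Algorithm 3.1, with (3.6) and $u_1=e_1$, does not converge strongly.

*Proof.* Put $\beta_n=\max\{\beta_n',\min\{b_n,\varepsilon_n\}\}$ and $R=I-J$. By induction, $\|u_n\|\le1$, $\tau_n=\beta_n$, and
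$$u_{n+1}=\tfrac12u_n+\tfrac12(I-\beta_nG)Ju_n=Z_nu_n-\tfrac12(\beta_n-\beta_n')Gu_n+\tfrac12\beta_nGRu_n .$$
Firm nonexpansiveness of $J$ gives $\|u_{n+1}\|^2\le\|u_n\|^2-\frac12\|Ru_n\|^2$. Hence $\sum\|Ru_n\|^2\le2$, and
$$\sum\|u_{n+1}-Z_nu_n\|\le\tfrac1{200}+\tfrac12\Big(2\sum\beta_n^2\Big)^{1/2}<\tfrac1{10}.$$
Together with (3.7), this gives $\|u_{n_k}-e_k\|\le1/5$ for all $k$. So $\{u_n\}$ is not a Cauchy sequence. ∎

We call the range $n_k\le n<n_{k+1}$ *stage $k$*.

**Example 3.1.** *If (3.3) fails, the hypotheses of Lemma 3.4 hold for some positive self-adjoint $B$.* Such a $B$ is the gradient of a convex quadratic function.

**Step 1. Blocks.** Take the subspaces of Lemma 2.3 and put $V=\operatorname{span}\{e,e'\}+E_m$. On $V$, let $\Pi_j$ be the projection onto $E_j$, and let $\Pi_{m+1}=I$. Let $Y$ be the projection onto $V\ominus\operatorname{span}\{e,e'\}$, and put
$$X=\sum_{j=1}^m\theta^{m+1-j}(\Pi_{j+1}-\Pi_j),\qquad0<\theta<1 .$$
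Then $\exp(-\theta^{\,j-m-3/2}X)\to\Pi_j$ as $\theta\to0$, and $\exp(-tY)\to I-Y$ as $t\to\infty$. So, for small $\theta$, some finite product of operators $\exp(-sX-tY)$ maps $e$ to within $\varepsilon$ of $e'$. By continuity, all the numbers $s,t$ can be taken strictly positive.

Apply this with $\varepsilon=\varepsilon_k$ on spaces $V_k=\operatorname{span}\{e_k,e_{k+1}\}\oplus F_k$. Here $\{e_k\}$ is orthonormal, and the $F_k$ are orthogonal to each other and to all $e_l$. Extend the resulting operators $X_k,Y_k$ by zero. Then $V_k\perp V_l$ for $|k-l|\ge2$, and
$$Y_l=0\text{ on }V_k\qquad(l\ne k). \tag{3.8}$$
Put $(P_k,Q_k)=(X_k,Y_k)$ for odd $k$, and $(P_k,Q_k)=(Y_k,X_k)$ for even $k$. There are positive numbers $s_{kj},t_{kj}$, $1\le j\le m_k$, such that the operators $\exp(-s_{kj}P_k-t_{kj}Q_k)$, applied in order, map $e_k$ to within $\varepsilon_k$ of $e_{k+1}$. Write $S_k=\sum_js_{kj}$ and $T_k=\sum_jt_{kj}$.

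**Step 2. Operators and steps.** For weights $0<p_k\le\min\{1/8,\min_js_{kj}\}$ and $0<q_k\le1/4$, define
$$R=2\sum p_kP_k,\qquad G=2\sum q_kQ_k,\qquad B=R(I-R)^{-1}.$$
The spaces $V_k$ of equal parity are orthogonal, so $0\le R\le I/2$ and $0\le G\le I$. Thus $B$ is positive and self-adjoint, $J=I-R$, and
$$Z_n=I-\sum_k(p_kP_k+\beta_n'q_kQ_k).$$
In stage $k$ take, successively for $j=1,\dots,m_k$,
$$\lceil s_{kj}/p_k\rceil\text{ steps with }\beta_n'=\frac{p_kt_{kj}}{q_ks_{kj}} .$$
The stage has length $\ell_k\le2S_k/p_k$, and the sum of $\beta_n'$ over it lies in $[T_k/q_k,\,2T_k/q_k]$. As $p_k\to0$, the product of the operators $I-p_kP_k-\beta_n'q_kQ_k$ over the stage tends to the product of exponentials in Step 1. For small $p_k$, it therefore maps $e_k$ to within $2\varepsilon_k$ of $e_{k+1}$, through vectors in the unit ball of $V_k$.

By (3.8), replacing these operators by $Z_n$ adds an error of at most
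$$\frac{2T_k}{q_k}(q_{k-1}+q_{k+1})\quad(k\text{ odd}),\qquad\ell_k(p_{k-1}+p_{k+1})\quad(k\text{ even}), \tag{3.9}$$
where $q_0=0$.

**Step 3. Choice of weights.** For odd $k$, put $q_k=1/4$. For even $k$, choose $q_k\le\min\{1/4,T_k\}$ with $8T_{k\pm1}q_k\le\varepsilon_{k\pm1}$, and impose $p_k=(2S_k/\varepsilon_k)p_{k-1}$. Every even stage contributes at least $1$ to $\sum\beta_n'$, so this series diverges.

We choose $p_k$ for odd $k$ by induction. There is a constant $K_k$, independent of $p_k$, such that stages $k$ and $k+1$ together have at most $K_k/p_k$ steps, all with $\beta_n'\le K_kp_k$. Since (3.3) fails, there are arbitrarily large $N\ge2n_k$ with $Nb_N\ge2K_k^2$. Put $p_k=2K_k/N$. In these two stages we then have $n\le N$ and
$$\beta_n'\le2K_k^2/N\le b_N\le b_n .$$
They contribute at most $K_k^3p_k$ to $\sum(\beta_n')^2$.

Take $N$ so large that this contribution is at most $10^{-3}2^{-k}$, that $p_k$ and $p_{k+1}$ are as small as Step 2 requires, and that $\ell_{k-1}p_k\le\varepsilon_{k-1}$ if $k>1$. Then each error in (3.9) is at most $2\varepsilon_k$, and (3.7) follows. ∎

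**Example 3.2.** *If (3.3) holds and (3.4) fails, the hypotheses of Lemma 3.4 hold with $B$ injective and skew-adjoint and $G$ an orthogonal projection.* This applies in particular to $b_n=1/n$.

The idea is that a rotation of period $L$ survives about $L^2$ resolvent steps. During that time we take subgradient steps only at selected phases of the rotation.

**Step 1. The operators.** Regard $H_1=\bigoplus_{k\ge1}\mathbb C^2$ as a real Hilbert space. In the $k$th summand $\mathcal H_k$, let $e_k=(1,1)/\sqrt2$ and $e_k'=(1,-1)/\sqrt2$. Let $G$ be the projection onto the closed real span of the orthonormal vectors
$$z_k=(\cos\varepsilon_k)\,ie_k'+(\sin\varepsilon_k)\,e_{k+1}.$$

The operator $B$ will multiply each complex coordinate by a number $i\omega$ with $0<\omega\le1$. Then $T=(I+J)/2$ multiplies that coordinate by $(2+i\omega)/(2+2i\omega)$. This number has modulus $1-O(\omega^2)$ and argument $-\omega/2+O(\omega^3)$.

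Fix $k$. Given a positive integer $d$, let $U(\psi)$ act as $\operatorname{diag}(e^{-i\psi},e^{-i(d+1)\psi})$ on $\mathcal H_k$ and as the identity on the other summands. For a large integer $L$ and $\theta=2\pi/L$, we can choose the two values of $\omega$ on $\mathcal H_k$ so that
$$\|(T-U(\theta))|_{\mathcal H_k}\|\le K_0(d+1)^2\theta^2,\qquad\|(T-I)|_{\mathcal H_k}\|\le K_0(d+1)\theta, \tag{3.10}$$
where $K_0\ge1$ is an absolute constant. The integers $d$ and $L$ depend on $k$ and are chosen below. Note that $Z_n=T-\frac12\beta_n'G$.

**Step 2. Parallel transport.** Write $\varepsilon=\varepsilon_k$ and $\mu=\sin\varepsilon$. In $W=\mathbb Ce_k\oplus\mathbb Re_{k+1}$, put
$$z(\psi)=(\cos\varepsilon)\,ie^{i\psi}e_k+\mu e_{k+1},$$
$$y(\psi)=\cos(\mu\psi)\,e^{i\psi}e_k+\sin(\mu\psi)\big((\cos\varepsilon)\,e_{k+1}-\mu ie^{i\psi}e_k\big).$$
Direct calculation gives
$$y(\psi)\perp z(\psi),\quad y'(\psi)=\cos\varepsilon\,\cos(\mu\psi)\,z(\psi),\quad y(0)=e_k,\quad\big\|y\big(\tfrac{\pi}{2\mu}\big)-e_{k+1}\big\|\le\varepsilon .$$
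Let $\psi_0=0$ and $\psi_j=(2j-1)\pi/d$ for $1\le j\le m$, where $m$ satisfies $|\psi_m-\pi/(2\mu)|\le\pi/d$. Let $\Pi_j$ be the projection of $W$ onto $z(\psi_j)^\perp$.

Since $\Pi_jy'(\psi_j)=0$, Taylor's formula gives $\|\Pi_jy(\psi_{j-1})-y(\psi_j)\|=O(d^{-2})$. Since $m=O(d)$, we can fix $d$ so that
$$\|\Pi_m\cdots\Pi_1e_k-e_{k+1}\|\le2\varepsilon . \tag{3.11}$$

For $j\ge1$ we have $e^{id\psi_j}=-1$. Thus $U(-\psi_j)$ maps $e_k'$ to $e^{i\psi_j}e_k$ and $e_k$ to $e^{i\psi_j}e_k'$. It follows that $U(-\psi_j)z_k=z(\psi_j)$, and that $U(-\psi_j)z_l\perp W$ for $l\ne k$. Hence
$$U(-\psi_j)GU(\psi_j)=I-\Pi_j\quad\text{on }W. \tag{3.12}$$
Now fix $t\ge1$ with $me^{-t/2}\le\varepsilon$, and then $\gamma\in(0,1)$ with $(d+1)\gamma mt\le\varepsilon$.

**Step 3. The steps.** The sums $\sum_{2L\le n\le L^{3/2}}b_n$ are unbounded in $L$, because two such ranges cover $[N,N^2]$ for large $N$. Given $n_k$, we choose $L\ge n_k$ so large that
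$$\theta\le\frac\gamma2,\quad K_0(d+1)^2\theta^2L^{3/2}\le\varepsilon,\quad K_0(d+1)\theta n_k\le\varepsilon,\quad\sum_{n\ge L}b_n^2\le10^{-3}, \tag{3.13}$$
and so that, with $b^*=\sup_n nb_n$,
$$\frac\gamma{2\pi}\sum_{2L\le n\le L^{3/2}}b_n\ge m(t+b^*).$$
Put $n_{k+1}=\lfloor\sqrt L\rfloor L$.

Call $n$ a *$j$-time* if both $n\theta$ and $(n+1)\theta$ lie within $\gamma$ of $\psi_j$ modulo $2\pi$. Each period $[lL,(l+1)L)$, with $1\le l<\lfloor\sqrt L\rfloor$, contains at least $\gamma L/(2\pi)$ such times. The sum of $b_n$ over them is at least
$$\mu_l:=\frac{\gamma L}{2\pi}\,b_{(l+1)L}.$$
We have $\mu_l\le b^*$ and, by monotonicity, $\sum_l\mu_l\ge m(t+b^*)$. So the periods can be divided into $m$ consecutive groups, each with $\sum\mu_l\ge t$.

On the $j$-times of the $j$th group, choose $\beta_n'\in[0,b_n]$ with sum $t$. Put $\beta_n'=0$ elsewhere in the stage. Doing this for all $k$ gives $\sum\beta_n'=\infty$ and $\sum(\beta_n')^2\le10^{-3}$.

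**Step 4. Verification of (3.7).** Define $\zeta_n\in W$ by $\zeta_{n_k}=e_k$ and
$$\zeta_{n+1}=\zeta_n-\tfrac12\beta_n'(I-\Pi_j)\zeta_n,$$
where $j$ is the group containing $n$, and $\zeta_{n+1}=\zeta_n$ if $\beta_n'=0$. The product of these factors over group $j$ is within $e^{-t/2}$ of $\Pi_j$. By (3.11), $\|\zeta_{n_{k+1}}-e_{k+1}\|\le3\varepsilon$.

By (3.12),
$$\begin{aligned}
Z_nU(n\theta)\zeta_n-U((n+1)\theta)\zeta_{n+1}={}&(T-U(\theta))U(n\theta)\zeta_n\\
&-\tfrac12\beta_n'\big[GU(n\theta)-U((n+1)\theta-\psi_j)GU(\psi_j)\big]\zeta_n .
\end{aligned}$$
The vectors $U(n\theta)\zeta_n$ lie in the unit ball of $\mathcal H_k\oplus\mathcal H_{k+1}$. By (3.10) and (3.13) for stages $k$ and $k+1$, the norms of the first terms sum to at most $\varepsilon_k+\varepsilon_{k+1}$. The second term has norm at most $(d+1)\gamma\beta_n'$, so these norms sum to at most $\varepsilon$.

Finally, $\|U(n_k\theta)e_k-e_k\|\le\varepsilon$ and $U(n_{k+1}\theta)=I$. Since the $Z_n$ are contractions, the left side of (3.7) is at most $7\varepsilon_k$. ∎

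**Remark 3.1.** The examples persist under small positive inertia. If $u_0=u_1=e_1/2$ and $\sum\|x_n-u_n\|\le1/100$, the iterates stay within $1/200$ of one half of those above. Thus Example 3.2, with summable $\lambda_n>0$ and exact gradients, meets the hypotheses of [1, Theorem 3.1] with one exception: $f(\cdot,v)$ is concave, whereas condition (B1) of [1] asks that it be convex. The two examples in [1] do not satisfy that convexity condition either.

## 4. Conclusions

For symmetric data and a capped self-adaptive step, we determined which nonincreasing bounds on the subgradient steps force strong convergence. The critical size is $1/n$ for subdifferentials. It is $1/(n\log n)$ for general odd maximal monotone operators when $g$ is Fréchet differentiable at the origin. The difference comes from rotations, which the resolvent damps only on a quadratic time scale.

We do not know whether the cap can be removed when $D\ne0$, or what the exact condition is for general odd operators when $g$ is not differentiable at the origin.
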